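# Characterizing Convergence in Distributional Control: A Sharp Cooling Threshold Beyond Which Exact Planning Has No Borel Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional value iteration can fail to converge when optimal actions have equal means but different return laws. Double distributional value iteration (DDVI) avoids this by using a softmax policy with temperature $\lambda_t\to0$. It is known to converge on every finite MDP with discount $\gamma$ when $\gamma^t/\lambda_t\to0$. We determine how far this sufficient condition can be improved toward a necessary and sufficient one, for exact backups and convergence from every initialization.

If $\liminf_t\lambda_t^{1/t}\ge\gamma$, we give an explicit criterion, which every MDP with positive transition probabilities satisfies. If $\liminf_t\lambda_t^{1/t}<\gamma$, then every coanalytic subset of $[0,1]$ is the convergence set along some line segment of two-action MDPs with positive transition probabilities. On a suitable finite state space, the MDPs on which the algorithm converges therefore do not form a Borel set. This includes ordinary greedy distributional value iteration with uniform tie-breaking. For convergence from almost every initialization, every $F_\sigma$ set still occurs when $\limsup_t\lambda_t^{1/t}<\gamma$.

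## 1 Introduction

Distributional reinforcement learning computes the law of the discounted return (Bellemare et al., 2017; 2023). In control, the means of the iterates follow value iteration and converge. The laws may not, because vanishing errors in the means keep changing which of several tied actions is selected.

DDVI (Anonymous, 2026) selects actions by a softmax of the value-iteration means. Theorem 1 of that paper shows that if $\lambda_t\to0$ and $\gamma^t/\lambda_t\to0$, the iterates converge to the return law of the uniform optimal policy. Its gridworld ablation also converges with $\lambda_t=2^{-t}$ and $\gamma=0.95$, which violates this condition. So, given a schedule, on which MDPs does the conclusion hold?

One would expect an answer in terms of action gaps, mixing times or joint spectral radii. Any condition built from countably many comparisons of such quantities defines a Borel set of MDPs, even if it involves limits and infinite series. We show that a Borel answer exists for all finite state and action spaces **if and only if** $\liminf_t\lambda_t^{1/t}\ge\gamma$.

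The threshold comes from the structure of the value error. At order $\gamma^t$ the error is periodic, and a slowly cooled softmax sees only this part. The exponentially smaller remainder can run a computation in which the initialization supplies a certificate and the MDP checks it. A rapidly cooled softmax turns each successful check into a jump of the return law.

The paper makes three contributions, all for exact backups.

1. For $\liminf_t\lambda_t^{1/t}\ge\gamma$, we give a necessary and sufficient condition for convergence from every initialization (Theorem 1).
2. For every other schedule, the convergence sets along line segments of MDPs are exactly the coanalytic sets. On rational MDPs, the convergence problem is $\Pi^1_1$-hard (Theorem 2, Corollaries 2 and 3).
3. For $\limsup_t\lambda_t^{1/t}<\gamma$ and almost every initialization, the convergence set along a segment can be any $F_\sigma$ set (Theorem 3).

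## 2 Related Work

**Distributional control.** Bellemare et al. (2017; 2023) prove convergence under a unique optimal policy and give examples of non-convergence under ties. Bringas Miranda et al. (2026, Proposition 2) give such examples for moment iteration, including one that applies to every greedy rule. Jhaveri et al. (2025) approximate the law of the uniform optimal policy using two temperatures.

**Asymptotics of value iteration.** Schweitzer and Federgruen (1977; 1979) show that undiscounted value iteration, after subtracting the gain, approaches a periodic orbit geometrically. Theorem 1 rests on this fact.

**Computation in dynamical systems.** Balaji et al. (2019) simulate max-plus programs by value iteration to prove that finite-horizon planning is EXPTIME-complete. Varonka and Watanabe (2025) decide several reachability problems for Bellman operators. Blondel et al. (2001) prove that global convergence of saturated linear systems is undecidable. We borrow three standard devices: embedding signed matrices in stochastic ones (Turakainen, 1969), storing an infinite string in a real weight (Siegelmann and Sontag, 1994), and using recurrence to obtain $\Sigma^1_1$-hardness (Alur and Henzinger, 1994).

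The nearest result is the sufficient condition of Anonymous (2026), and the nearest construction is that of Balaji et al. (2019). Computational hardness, even undecidability, leaves room for a criterion stated through limits or spectral radii. Our result excludes such criteria and identifies the cooling rate at which they cease to exist.

## 3 Construction

### 3.1 Preliminaries

#### 3.1.1 Markov Decision Processes and DDVI

Fix $\gamma\in(0,1)$ and let $H=(1-\gamma)^{-1}$. An MDP has finite state and action sets $\mathcal S,\mathcal A$, transition laws $P_{s,a}$, and reward laws on $[0,1]$. The MDPs on given $\mathcal S,\mathcal A$ form a compact metric space, with the weak topology on reward laws.

Let $\mathcal A^*(s)$ be the set of optimal actions at $s$, and let $\pi^*$ be uniform on it. The distributional Bellman operator $\mathcal T^\pi$ is a $\gamma$-contraction in the maximal 1-Wasserstein distance $\overline W_1$ (Bellemare et al., 2017). Its fixed point is the family of return laws $\eta^\pi$. Since $\mathcal T^\pi\eta$ is jointly continuous in the MDP and $\pi$, so is $\eta^\pi$.

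A *schedule* is a sequence $\lambda_t\ge0$ tending to zero. The auxiliary iterate of DDVI matters only through its means, so the planning version is

$$
Q^{(t+1)}(s,a)=\mathbb E[R\mid s,a]+\gamma P_{s,a}V^{(t)},\qquad V^{(t)}(s)=\max_aQ^{(t)}(s,a),
$$

$$
\pi^{(t+1)}(a\mid s)\propto\exp\big(Q^{(t+1)}(s,a)/\lambda_t\big),\qquad \eta^{(t+1)}=\mathcal T^{\pi^{(t+1)}}\eta^{(t)} .
$$

When $\lambda_t=0$, the policy is uniform on the maximizers. Thus $\lambda\equiv0$ gives the policies of greedy distributional value iteration with uniform tie-breaking, up to a shift of index.

An *initialization* is a real array $Q^{(0)}$ and a family $\eta^{(0)}$ of laws with bounded support. The *convergence set* is

$$
\mathcal C(\lambda)=\{M:\ \overline W_1(\eta^{(t)},\eta^{\pi^*})\to0\text{ from every initialization}\}.
$$

A schedule is *slow* if $\liminf_t\lambda_t^{1/t}\ge\gamma$, and *fast* otherwise.

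#### 3.1.2 Borel and Coanalytic Sets

An $F_\sigma$ set is a countable union of closed sets, and a $G_\delta$ set is the complement of one. An *analytic* set is a projection of a Borel subset of a product of Polish spaces. A *coanalytic* set is the complement of an analytic set. We use two classical facts (Kechris, 1995, Section 14):

- Some coanalytic subset of $[0,1]$ is not Borel.
- Every analytic $E\subseteq[0,1]$ is the projection of a relatively closed subset of $[0,1]\times([0,1]\setminus\mathbb Q)$. That subset is $G_\delta$ in $[0,1]^2$.

### 3.2 Ring MDPs

Call an MDP *flat* if it has two actions, all transition probabilities are positive, and every reward is $1/2$ except at one state–action pair, where it is a fair bit. In a flat MDP, $Q^*\equiv H/2$. An *affine family* has fixed states and rewards, and transition probabilities that are rational affine functions of $\theta=(p,q)\in[0,1]^2$.

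**Circuits.** A *circuit* is a map $F=R_k\circ\dots\circ R_1$ on $\mathbb R^n$ with

$$R_\ell(x)=\max(W_{\ell,0}x,\,W_{\ell,1}x)$$

coordinatewise, where the matrix entries are rational affine functions of $\theta$. Circuits are positively homogeneous.

Any map written with such linear forms, maxima, minima and absolute values is a circuit after adding scratch coordinates. Each layer evaluates one operation and copies the other coordinates. The last layer puts the results in place and clears the scratch coordinates. We call coordinate $1$ the *output*.

**The MDP.** Given a circuit and $\rho\in(0,\gamma)$, choose in order:

- a rational $\varepsilon\in(0,1)$ with $\sigma:=\gamma(1-\varepsilon)>\rho$;
- a rational $c>0$ with $c\sum_j|W_{\ell,a}(i,j)|\le1/(n+1)$ for all $\ell,a,i,\theta$;
- an integer $L>k$ with $\Lambda:=\sigma^Lc^k>\rho^L$.

Extend each matrix by $W(0,\cdot)=0$ and $W(i,0)=-\sum_{j\ge1}W(i,j)$. The states are a readout state $o$ and the pairs $(\ell,i)$, with layer $\ell\in\mathbb Z/L\mathbb Z$ and $0\le i\le n$. For $a\in\{0,1\}$, define a kernel $P^0$ as follows.

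| From | To | Probability |
|---|---|---|
| $(\ell,i)$, $1\le\ell\le k$ | $(\ell-1,j)$ | $\frac1{n+1}+cW_{\ell,a}(i,j)$ |
| $(\ell,i)$, other $\ell$ | $(\ell-1,i)$ | $1$ |
| $o$ | $(0,a)$ | $1$ |

The *ring MDP* has kernel $P=(1-\varepsilon)P^0+\varepsilon\,\mathrm{Unif}(\mathcal S)$. Its reward is a fair bit at $(o,1)$ and $1/2$ elsewhere. As $\theta$ varies, this is an affine family of flat MDPs.

The first $k$ layers evaluate the circuit but shrink its result by $c^k$. The other layers spread this loss over $L$ steps, which allows $\rho$ to be arbitrarily close to $\gamma$.

## 4 Theoretical Analysis

Section 4.1 treats slow schedules and Section 4.2 treats fast ones. The proofs are in the appendices.

### 4.1 Analysis of slow cooling

Define $\Phi v(s)=\max_{a\in\mathcal A^*(s)}P_{s,a}v$. For $w\in\mathbb R^{\mathcal S}$ and $\kappa\in[0,\infty)$, let

$$
\pi_{\kappa,w}(a\mid s)\propto\mathbf 1\{a\in\mathcal A^*(s)\}\exp(\kappa P_{s,a}w),
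$$

and let $\pi_{\infty,w}$ be the limit as $\kappa\to\infty$.

**Theorem 1.** *Let $\lambda$ be slow, and let $\mathcal K\subseteq[0,\infty]$ be the set of accumulation points of $\kappa_t=\gamma^{t+1}/\lambda_t$. An MDP belongs to $\mathcal C(\lambda)$ if and only if*

$$
\eta^{\pi_{\kappa,w}}=\eta^{\pi^*}\quad\text{for every }\kappa\in\mathcal K\text{ and every periodic point }w\text{ of }\Phi. \tag{1}
$$

*For all finite $\mathcal S,\mathcal A$, the set $\mathcal C(\lambda)$ is $G_\delta$.*

The theorem of Anonymous (2026) is the case $\mathcal K=\{0\}$, since $\pi_{0,w}=\pi^*$.

**Corollary 1.** *If $\lambda$ is slow, $\mathcal C(\lambda)$ contains every MDP with positive transition probabilities.*

Indeed, $\Phi$ then strictly contracts $\max v-\min v$, so its periodic points are constant vectors.

### 4.2 Analysis of fast cooling

By Corollary 1, every flat MDP converges under every slow schedule. Our main result describes what happens past the threshold.

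**Theorem 2.** *Let $0<\rho<\gamma$. There is an affine family $M_{p,q}$ of flat MDPs with the following property. For every coanalytic $C\subseteq[0,1]$ there is $q\in[0,1]$ such that:*

*(a) If $p\in C$, then $\eta^{(t)}\to\eta^{\pi^*}$ on $M_{p,q}$ for every schedule and every initialization.*

*(b) If $p\notin C$ and $\liminf_t\lambda_t^{1/t}<\rho$, there are arrays $Q^{(0)}$ arbitrarily close to $Q^*$ for which $\eta^{(t)}$ has no limit, whatever $\eta^{(0)}$ is.*

In particular, the divergent initializations can be taken in the usual range $[0,H]$.

**Corollary 2.** *Let $\lambda$ be fast. A subset of $[0,1]$ equals $\{p:M_p\in\mathcal C(\lambda)\}$ for some line segment $(M_p)$ of finite MDPs if and only if it is coanalytic. In particular, $\mathcal C(\lambda)$ is not Borel for some finite $\mathcal S$ and two actions.*

Rational MDPs form a countable set, so Corollary 2 says nothing about them. The next statement does. Recall that a $\Pi^1_1$-hard set is undecidable and cannot even be defined in first-order arithmetic.

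**Corollary 3.** *Let $\lambda$ be fast. Deciding whether a flat MDP with rational transition probabilities belongs to $\mathcal C(\lambda)$ is $\Pi^1_1$-hard. The number of states is part of the input.*

The initializations in Theorem 2(b) are specially chosen. A weaker form of the theorem holds for typical ones.

**Theorem 3.** *Let $0<\rho<\gamma$. There is an affine family $M'_{p,q}$ of flat MDPs such that, for every $F_\sigma$ set $C\subseteq[0,1]$, some $q$ has the following property. Suppose $\limsup_t\lambda_t^{1/t}<\rho$. For each $p$ and Lebesgue-almost every $Q^{(0)}$, the iterates on $M'_{p,q}$ converge to $\eta^{\pi^*}$ if $p\in C$, and have no limit if $p\notin C$.*

## 5 Examples

**A guarantee for all MDPs needs $\gamma^t/\lambda_t\to0$.** Take four states. State $s_0$ leads to $o$, and action $a\in\{0,1\}$ at $o$ leads to an absorbing state $z_a$. Rewards are $1/2$, except for a fair bit at $(o,1)$.

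Start from $Q^{(0)}(s,a)=H/2+\tau\mathbf 1\{s=z_1\}$ with $\tau>0$. The two means at $o$ differ by $\tau\gamma^{t+1}$ at step $t+1$. The return law at $s_0$ determines the policy at $o$. By Lemma 1 below, $\eta^{(t)}\to\eta^{\pi^*}$ exactly when $\gamma^t/\lambda_t\to0$.

**The ablation schedule.** Take $\gamma=0.95$ and $\lambda_t=2^{-t}$, as in Anonymous (2026). Theorem 2 gives a segment of flat MDPs on which DDVI converges from every initialization exactly when $p$ is transcendental. Theorem 3 gives one on which it converges from almost every initialization exactly when $p$ is rational.

## 6 Conclusion

The cooling schedule puts DDVI in one of three regimes.

| Schedule | Convergence set |
|---|---|
| $\gamma^t/\lambda_t\to0$ | All MDPs (Anonymous, 2026) |
| Any other slow schedule | The $G_\delta$ set described by (1) |
| Any fast schedule, including greedy | Coanalytic, and in general not Borel |

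These results concern exact backups in real arithmetic and do not address the sampled version of DDVI. The constructed MDPs have exact ties, and their size grows as $\rho$ approaches $\gamma$. We have not determined the smallest state space with a non-Borel convergence set. Theorem 3 shows that all $F_\sigma$ sets occur under random initialization, but does not claim that only they do.

## AI use statement

This paper was written by an AI system. The proofs have not been checked in a proof assistant.

## A Proofs for slow cooling

### A.1 Proof of Theorem 1

Two lemmas are needed. The first reduces convergence of the laws to a property of the policies. The second describes the leading term of the value error. All vector norms are sup norms.

**Lemma 1.** *Let $\eta^{(t+1)}=\mathcal T^{\pi^{(t+1)}}\eta^{(t)}$ for any sequence of policies. Then $\eta^{(t)}\to\zeta$ in $\overline W_1$ if and only if $\eta^\pi=\zeta$ for every accumulation point $\pi$ of $(\pi^{(t)})$.*

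**Lemma 2.** *For every $v$ there is a periodic point $w$ of $\Phi$ such that $\|\Phi^tv-\Phi^tw\|\to0$ geometrically.*

*Proof of Theorem 1.* Put $v_t=\gamma^{-t}(V^{(t)}-V^*)$. Then $\|v_t\|\le\|v_0\|$ and

$$Q^{(t+1)}(s,a)=Q^*(s,a)+\gamma^{t+1}P_{s,a}v_t. \tag{2}$$

Let $\Delta$ be the smallest nonzero action gap, or $\infty$ if there is none. Once $2\gamma^{t+1}\|v_0\|<\Delta$, only optimal actions maximize (2), so $v_{t+1}=\Phi v_t$.

By Lemma 2, $v_t$ approaches a periodic orbit $(w_t)$ geometrically. Slow cooling gives $\limsup_t\kappa_t^{1/t}\le1$, so $\kappa_t\|v_t-w_t\|\to0$. Suboptimal actions have vanishing probability because $\lambda_t\to0$. Since the softmax is Lipschitz, (2) yields

$$\|\pi^{(t+1)}-\pi_{\kappa_t,w_t}\|\to0. \tag{3}$$

*Sufficiency.* Every subsequence has a further subsequence on which $w_t$ is constant and $\kappa_t$ converges in $[0,\infty]$. By (3), every accumulation point of the policies appears in (1). Lemma 1 gives convergence.

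*Necessity.* Let $\kappa\in\mathcal K$ and $\Phi^Jw=w$. Choose times $t_i\to\infty$ with $\kappa_{t_i}\to\kappa$, all congruent modulo $J$ to some $r\in\{0,\dots,J-1\}$. Start from

$$Q^{(0)}(s,a)=V^*(s)+\tau\,\Phi^{J-r}w(s).$$

For small $\tau>0$ we have $v_{t+1}=\Phi v_t$ for all $t$, so $v_{t_i}=\tau w$. Hence $\pi_{\tau\kappa,w}$ is an accumulation point of the policies. If the MDP is in $\mathcal C(\lambda)$, Lemma 1 gives

$$\mathcal T^{\pi_{\tau\kappa,w}}\eta^{\pi^*}=\eta^{\pi^*}\quad\text{for all small }\tau>0.$$

This proves (1) when $\kappa\in\{0,\infty\}$. Otherwise, each value of each distribution function on the left is real-analytic in $\tau\in(0,\infty)$. The identity therefore extends to $\tau=1$.

*The $G_\delta$ property.* Fix the sets $\mathcal A^*(s)$ and a period $J$. Consider the triples $(M,\kappa,w)$ such that $M$ has these optimal action sets, $\kappa\in\mathcal K$ is finite, $\Phi^Jw=w$, and $\eta^{\pi_{\kappa,w}}\ne\eta^{\pi^*}$. By continuity, they form the intersection of a closed set and an open set in a $\sigma$-compact metric space. They therefore form a $\sigma$-compact set.

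The same holds for $\kappa=\infty$ after also fixing, at each state, the optimal actions that maximize $P_{s,a}w$. The complement of $\mathcal C(\lambda)$ is a countable union of projections of these sets. It is $\sigma$-compact, hence $F_\sigma$. ∎

### A.2 Proofs of the lemmas

*Proof of Lemma 1.* Let $d_t=\overline W_1(\eta^{(t)},\zeta)$ and $b_t=\overline W_1(\mathcal T^{\pi^{(t+1)}}\zeta,\zeta)$. Contraction gives

$$d_{t+1}\le\gamma d_t+b_t,\qquad b_t\le d_{t+1}+\gamma d_t.$$

Thus $d_t\to0$ if and only if $b_t\to0$. By continuity and compactness of the set of policies, $b_t\to0$ if and only if $\mathcal T^\pi\zeta=\zeta$ at every accumulation point $\pi$. ∎

*Proof of Lemma 2.* Schweitzer and Federgruen (1977) prove the following for the Bellman operator $\Phi$ of any finite undiscounted MDP with optimal gain vector $g$: there is $J\ge1$ such that $\Phi^{NJ}v-NJg$ converges as $N\to\infty$, for every $v$. Here the rewards are zero, so $g=0$. With $\Psi=\Phi^J$, the sequence $\Psi^Nv$ tends to a fixed point $w$ of $\Psi$.

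For completeness we prove the rate. Each coordinate of $\Psi$ is a maximum of finitely many averages of coordinates. For small $h$ we therefore have $\Psi(w+h)=w+\Psi_wh$, where $\Psi_w$ keeps only the averages that are maximal at $w$.

The map $\Psi_w$ is nonexpansive and positively homogeneous, so $Z=\{h:\Psi_w^Nh\to0\}$ is a closed invariant cone. On its unit sphere, $\|\Psi_w^Nh\|$ decreases to zero, uniformly by Dini's theorem. Some power of $\Psi_w$ thus at least halves all norms on $Z$. Since $\Psi^Nv-w\in Z$ for large $N$, it tends to zero geometrically. Nonexpansiveness of $\Phi$ covers the intermediate times. ∎

## B Proofs for fast cooling

### B.1 Proof of Theorem 2

We first analyze the ring MDP. We then express membership in an analytic set as recurrence of a simple program, and convert that program to a circuit.

In a ring MDP, define $x^{(t)}_\ell\in\mathbb R^n$ by $x^{(t)}_\ell(i)=V^{(t)}(\ell,i)-V^{(t)}(\ell,0)$.

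**Lemma 3 (Value differences).** *We have $x^{(t+1)}_\ell=\sigma cR_\ell(x^{(t)}_{\ell-1})$ for $1\le\ell\le k$, and $x^{(t+1)}_\ell=\sigma x^{(t)}_{\ell-1}$ for the other layers. Moreover,*

$$
x_0^{(t+L)}=\Lambda F(x_0^{(t)}),\qquad Q^{(t+1)}(o,1)-Q^{(t+1)}(o,0)=\sigma x_0^{(t)}(1). \tag{4}
$$

*Proof.* Up to a term independent of $(s,a)$, $Q^{(t+1)}(s,a)$ equals $\sigma P^0_{s,a}V^{(t)}$. For $s=(\ell,i)$ with $1\le\ell\le k$,

$$
P^0_{s,a}V^{(t)}=\frac1{n+1}\sum_{j=0}^nV^{(t)}(\ell-1,j)+c\sum_{j=1}^nW_{\ell,a}(i,j)\,x^{(t)}_{\ell-1}(j).
$$

The second sum vanishes for $i=0$. Maximizing over $a$ and subtracting gives the first recursion. The second recursion and the gap at $o$ follow directly from $P^0$. Composing all $L$ layers and using homogeneity gives (4). ∎

**Lemma 4 (Readout).** *In a ring MDP, $\eta^{(t)}$ converges if and only if $\pi^{(t)}(1\mid o)$ converges. If the latter tends to $1/2$, the limit is $\eta^{\pi^*}$.*

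*Proof.* The kernel $P^0$ never leads to $o$. So each transition enters $o$ with probability $\varepsilon/|\mathcal S|$, whatever the past.

Under a stationary policy $\pi$, the rewards after the first are therefore i.i.d. and independent of the first. Each is a fair bit with probability $\varepsilon\pi(1\mid o)/|\mathcal S|$ and is $1/2$ otherwise. Hence $\eta^\pi$ depends only on $\pi(1\mid o)$, and its variance is strictly increasing in that number. Apply Lemma 1. ∎

**Programs.** A *program* has a vector $x\in\mathbb R^d$ of registers and finitely many instructions, numbered from $0$. Instruction $j$ has an affine update $A_j$ and a *guard*, which is a finite list of affine inequalities $g(x)\le0$. Every guard includes $x\in[0,1]^d$ and $A_jx\in[0,1]^d$. Linear coefficients are rational, and constant terms are rational affine functions of $\theta$. Assignments are simultaneous, and registers not mentioned are unchanged.

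A *run* is an infinite sequence $(x_N,j_N)_{N\ge0}$ in which $x_N$ satisfies the guard of $j_N$ and $x_{N+1}=A_{j_N}x_N$. It is *recurrent* if $j_N=0$ infinitely often. A *start point* is a point $x^\theta\in[0,1]^d$ that is a rational affine function of $\theta$.

Registers can hold strings. Over an alphabet $\{0,\dots,m-1\}$, call the letter $j$ *readable* from $y$ if

$$2j\le2my\le2j+1.$$

To *read* $j$ is to put these inequalities in the guard and assign $y\leftarrow2my-2j$. At most one letter is readable from any $y$. From the *code* $\sum_{N\ge0}2j_N(2m)^{-N-1}$, one reads exactly $j_0,j_1,\dots$.

**Lemma 5 (Analytic sets).** *There is one program with a start point such that, for every analytic $E\subseteq[0,1]$, some $q$ satisfies*

$$p\in E\iff\text{there is a recurrent run from }x^{(p,q)}.$$

*Proof.* The registers are $y$, $w=(w_1,w_2)$, $r$, $l_1$ and $l_2$. Initially $y=q$, $w=0$, $r=1$ and $[l_1,l_2]=[0,1]$. The alphabet has five letters: the four vectors $b\in\{0,1\}^2$ and a separator. There are six instructions:

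- *Digit $b$.* Read $b$ from $y$. Set $w\leftarrow(w+b)/2$ and $r\leftarrow r/2$.
- *Skip.* Read the separator. Set $w\leftarrow0$ and $r\leftarrow1$.
- *Accept* (instruction $0$). Read the separator. Require $p\in[w_1,w_1+r]$ and $[w_2,w_2+r]\subseteq[l_1,l_2]$. Set $[l_1,l_2]\leftarrow[w_2,w_2+r]$, $w\leftarrow0$ and $r\leftarrow1$.

Every closed dyadic square in $[0,1]^2$ equals $w+[0,r]^2$ after some word of digits.

Write $E$ as the projection of $G=\bigcap_{i\ge1}U_i$. Here the $U_i$ are decreasing and open in $[0,1]^2$, and every point of $G$ has irrational second coordinate. Let $\mathcal D_i$ consist of the maximal squares among the closed dyadic squares of side at most $2^{-i}$ contained in $U_i$. These squares cover $U_i$ and have disjoint interiors, so each point lies in at most four of them. Consequently, a point belongs to $G$ if and only if it lies in infinitely many squares of $\mathcal D=\bigcup_i\mathcal D_i$.

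Let $q$ code a list of the words for the squares of $\mathcal D$, without repetition, each followed by a separator. If the list is finite, pad it with digits. A run from the start point reads this list, and its only choices are between Skip and Accept. So a recurrent run exists exactly when the list has an infinite subsequence of squares $I_i\times J_i$ with $p\in I_i$ and $J_1\supseteq J_2\supseteq\cdots$.

Given such a subsequence, take $z\in\bigcap_iJ_i$. Then $(p,z)\in G$, so $p\in E$. Conversely, if $(p,z)\in G$, choose a subsequence of squares containing $(p,z)$ with decreasing sides. The intervals $J_i$ are nested because they are dyadic and contain the irrational number $z$. ∎

An arbitrary initialization need not respect the start point. The next lemma handles this by replaying longer and longer prefixes of one stored run.

**Lemma 6 (Arbitrary starting points).** *From a program $\Sigma$ with start point $x^\theta$, one can construct a program $\Sigma'$ such that:*

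*(i) If $\Sigma'$ has a recurrent run from any point, then $\Sigma$ has one from $x^\theta$.*

*(ii) If $\Sigma$ has a recurrent run from $x^\theta$, then for every infinite $\mathcal N\subseteq\mathbb N$, $\Sigma'$ has a recurrent run that uses instruction $0$ only at times in $\mathcal N$.*

*Proof.* Add registers $\alpha,\beta,\omega,\bar\omega$, and use the instruction numbers of $\Sigma$ as the alphabet. The instructions of $\Sigma'$ are:

- *Step $j$.* Read $j$ from $\beta$, execute instruction $j$ of $\Sigma$ with its guard, and halve $\omega$.
- *Idle.* Change nothing.
- *Rewind* (instruction $0$). Require that $0$ is readable from $\beta$ and that $\omega\le\bar\omega/2$. Set $x\leftarrow x^\theta$, $\beta\leftarrow\alpha$, $\bar\omega\leftarrow\omega$ and $\omega\leftarrow1$.

(i) The register $\alpha$ never changes. Suppose $k_i$ Steps occur between the $i$th and $(i+1)$st Rewinds. They execute, from $x^\theta$, the first $k_i$ letters read from $\alpha$, and the next letter is $0$. At that point $\omega=2^{-k_i}$, so the guard of the following Rewind forces $k_{i+1}>k_i$.

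Thus $\alpha$ yields an infinite string with infinitely many zeros, and every prefix of it can be executed from $x^\theta$. This is a recurrent run of $\Sigma$.

(ii) Start with $x=x^\theta$, $\omega=\bar\omega=1$, and $\alpha=\beta$ equal to the code of the run's instruction string. Let $1\le k_1<k_2<\cdots$ be positions of zeros in that string. In round $i$, make $k_i$ Steps, idle until the time lies in $\mathcal N$, and Rewind. ∎

**Lemma 7 (From programs to circuits).** *From a program $\Sigma'$ one can construct a circuit $F$ such that, for every $\theta$:*

*(i) If $\Sigma'$ has no recurrent run, then for every $\xi$ the output of $F^N(\xi)$ is zero for all large $N$.*

*(ii) For every run $(x_N,j_N)$ there is $\xi$ such that the output of $F^{N+1}(\xi)$ is $\mathbf 1\{j_N=0\}$ for all $N\ge0$.*

*Proof.* Let $\Sigma'$ have $m$ instructions. Add a new register $y$, and make instruction $j$ also read $j$ from it. Runs of the new program project to runs of $\Sigma'$. Every run of $\Sigma'$ lifts, by setting $y$ to the code of its instruction string.

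Write $z$ for the enlarged register vector and $B_j$ for the updates. Let $\delta_j(z)$ be the maximum of $0$ and all the guard functions of instruction $j$. These include $2j-2my$ and $2my-2j-1$. So $\delta_j(z)=0$ exactly when the guard holds, and in that case $\delta_i(z)\ge1$ for every $i\ne j$.

Define $f(h,z,e)=(h',z',e')$, with output $h$, by

$$
\begin{aligned}
h'&=\max\{0,\ 1-\delta_0(z)-|e|\},\\
z'&=\max_j\min\{B_jz,\ 1-\delta_j(z)\}\quad\text{(coordinatewise)},\\
e'&=2|e|+\min_j\delta_j(z).
\end{aligned}
$$

If the guard of $j$ holds, the $j$th term in $z'$ is $B_jz\ge0$ and all other terms are nonpositive. Hence $z'=B_jz$.

Consider any orbit of $f$. If $e$ is ever nonzero, then $|e|\to\infty$ and $h$ is eventually zero. Otherwise some guard holds at every step, so the orbit follows a run, with $h_{N+1}=\mathbf 1\{j_N=0\}$. Conversely, every run gives such an orbit by starting from $e=0$. This proves (i) and (ii) for $f$.

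To obtain a circuit, add a coordinate $u$. Multiply every constant term by $|u|$, including those inside $B_j$ and $\delta_j$, and set $u'=|u|$. For $u\ne0$, the resulting map is

$$(\xi,u)\mapsto\big(|u|\,f(\xi/|u|),\ |u|\big).$$

For $u=0$, its output is zero and $u$ stays zero. Both claims therefore persist, taking $u=1$ in (ii). ∎

*Proof of Theorem 2.* Take any program $\Sigma$ with a start point. Apply Lemmas 6 and 7, and form the ring MDP. We show that the conclusion of (a) holds if $\Sigma$ has no recurrent run from $x^\theta$, and that of (b) holds otherwise. The theorem then follows from Lemma 5 with $E=[0,1]\setminus C$.

*No recurrent run.* By (4), $x_0^{(r+NL)}=\Lambda^NF^N(x_0^{(r)})$ for $0\le r<L$. By Lemmas 6(i) and 7(i), each of these $L$ sequences eventually has zero output. So the two means at $o$ are eventually equal, and $\pi^{(t)}(1\mid o)=1/2$ at any temperature. Lemma 4 gives $\eta^{(t)}\to\eta^{\pi^*}$.

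*A recurrent run.* Suppose $\liminf_t\lambda_t^{1/t}<\rho$. For some $r\in\{0,\dots,L-1\}$, the set

$$\mathcal N=\{N:\lambda_{r+NL}\le\rho^{r+NL}\}$$

is infinite. Lemmas 6(ii) and 7(ii) give $\xi$ such that $F^{N+1}(\xi)$ has output $1$ for infinitely many $N\in\mathcal N$.

Let $v(0,i)=\xi_i$ for $i\ge1$, and let $v$ vanish at all other states. For any $\tau>0$, set

$$Q^{(0)}(s,a)=H/2+\tau\,(\gamma\Phi)^{L-r}v(s).$$

In a flat MDP, value iteration sends $H/2+v$ to $H/2+\gamma\Phi v$. Thus $V^{(t)}$ is iterate number $t+L-r$ from $H/2+\tau v$. Lemma 3 gives

$$
x_0^{(r+NL)}=\tau\Lambda^{N+1}F^{N+1}(\xi),\qquad x_0^{(t)}=0\ \text{ for }t\not\equiv r\pmod L.
$$

By the second identity, $\pi^{(t+1)}(1\mid o)=1/2$ infinitely often. By the first, there are infinitely many times $t=r+NL$ at which the gap at $o$ is $\sigma\tau\Lambda^{N+1}$ while $\lambda_t\le\rho^{r+NL}$. Since $\Lambda>\rho^L$, we have $\pi^{(t+1)}(1\mid o)\to1$ along these times. By Lemma 4, $\eta^{(t)}$ has no limit. Finally, $Q^{(0)}\to Q^*$ as $\tau\to0$. ∎

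### B.2 Proofs of the corollaries

*Proof of Corollary 2.* Choose $\rho$ strictly between $\liminf_t\lambda_t^{1/t}$ and $\gamma$. Theorem 2 realizes every coanalytic set on a segment $p\mapsto M_{p,q}$. This map is continuous, so choosing a non-Borel $C$ shows that $\mathcal C(\lambda)$ is not Borel.

Conversely, by Lemma 1 and continuity, $\eta^{(t)}\to\eta^{\pi^*}$ if and only if $\overline W_1(\eta^{\pi^{(t)}},\eta^{\pi^*})\to0$. This is a Borel condition on $(M,Q^{(0)})$, because $\pi^{(t)}$ and $\pi^*$ are Borel functions of that pair. The complement of $\mathcal C(\lambda)$ is thus a projection of a Borel set, and the same holds along any segment. ∎

*Proof of Corollary 3.* Consider a nondeterministic two-counter machine started at its initial location with both counters zero. Deciding whether some computation visits the initial location infinitely often is $\Sigma^1_1$-hard (Alur and Henzinger, 1994).

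Such a machine is a program with a start point and no dependence on $\theta$. Store its location as a rational in $[0,1]$, and store a counter value $i$ as $x=2^{-i}$. Increments and decrements halve and double $x$. The zero and nonzero tests are $x\ge1$ and $x\le1/2$. Insert one extra location so that instruction $0$ is executed exactly once per visit to the initial location.

Lemmas 6 and 7 are effective. So is the ring construction: fix $\varepsilon$ and a rational $\rho'\in(\rho/\sigma,1)$ in advance, and choose $L>k$ with $c^k>(\rho')^L$. By the proof of Theorem 2, the resulting rational MDP belongs to $\mathcal C(\lambda)$ exactly when the machine has no such computation. ∎

## C Proof of Theorem 3

We build a circuit in which almost every orbit eventually loads $q$ into a register. It then tests $p$ against the list of intervals coded by $q$.

**The list.** For $j\in\{0,1,2\}$, let $B_jw=2w-j/2$. A word over these letters acts on $w\in[0,1]$ by applying the maps in order and clipping to $[0,1]$ after each. The points $0$ and $1$ are fixed. The points sent into $(0,1)$ by a word of length $i$ form an open interval of length $2^{-i}$, which we call the interval of the word. Each $w\in[1/4,3/4]$ is sent into $[1/4,3/4]$ by some letter, and hence by some word of every length.

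Put $\bar p=(1+2p)/4$. Write $\{\bar p:p\notin C\}=\bigcap_NU_N$ with $U_N\subseteq(0,1)$ open and decreasing. For each $N$ and each $i\ge0$, list all words of length $i+2$ whose interval meets

$$\{x:\ 2^{-i-1}\le\operatorname{dist}(x,\mathbb R\setminus U_N)\le2^{-i}\}.$$

Every point of such an interval has distance between $2^{-i-2}$ and $2^{-i+1}$ from $\mathbb R\setminus U_N$. If $p\in C$, then $\bar p$ therefore lies in the intervals of only finitely many list entries. If $p\notin C$, then for each $N$ some entry sends $\bar p$ into $[1/4,3/4]$.

Use the alphabet $\{0,\dots,4\}$, with $3$ as a separator and $4$ unused. Let $q$ code the string that starts with $3$ and continues with the list entries, each followed by $3$. Pad with zeros if the list is finite.

**Loading $q$.** On $[0,1]$, let $Y_0$ be the piecewise linear map equal to $0$ at even multiples of $1/10$ and $1$ at odd multiples. Outside $[0,1]$, let $Y_0(y)=\operatorname{dist}(y,[0,1])/2$. Let $s$ be $10y-8$ clipped to $[0,1]$, and put

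$$Y(y)=Y_0(y)-s+\max\{2s-1,\ \min\{q,2s\}\}.$$

When a letter $j\le3$ is readable from $y$, we have $Y(y)=10y-2j$, which reads it.

The map $Y$ preserves $[0,1]$ and equals $q$ on an interval of length $1/20$. It pushes Lebesgue measure on the rest of $[0,1]$ to $19/20$ times Lebesgue measure. So the points of $[0,1]$ that avoid this interval for $N$ steps have measure $(19/20)^N$. Points outside $[0,1]$ enter it after finitely many nonconstant affine steps. Hence almost every real orbit of $Y$ reaches $q$.

**The circuit.** Let $B_3w=\bar p$ and $\delta_j(y)=\max\{0,\,2j-10y,\,10y-2j-1\}$. Define

$$
\begin{aligned}
h'&=\max\{0,\ \min\{w,\,1-w,\,1-\delta_3(y)\}\},\\
w'&=\max\Big\{0,\ \max_{j\le3}\min\{B_jw,\,1-\delta_j(y)\}\Big\},\\
y'&=Y(y)+d_1,\qquad d_1'=d_2,\qquad d_2'=0 .
\end{aligned}
$$

Once $y=q$ and $d_1=d_2=0$, this map applies each listed word to $\bar p$. It outputs $\min\{w,1-w\}$ at the separators and zero elsewhere. If $p\in C$, the output is eventually zero. If $p\notin C$, it is infinitely often zero and infinitely often at least $1/4$.

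Homogenize with a coordinate $u$, as in Lemma 7. For $u=0$ the output is again zero. Arrange the circuit so that $R_1,\dots,R_{k-1}$ copy $d_2$ without otherwise using it, and $R_k$ moves it to $d_1$ and sets $d_2=0$. Let $M'_{p,q}$ be the ring MDP.

**Almost every initialization.** The map $Q^{(0)}\mapsto(x_\ell^{(0)})_\ell$ agrees with a surjective linear map on each of finitely many pieces. So preimages of null sets are null. By Lemma 3, the $L$ sequences $(x^{(t)}_{\ell+t})_{t\ge0}$ evolve separately.

When such a sequence first passes through $R_k$, it emerges with $d_2=0$ and with $d_1$ a positive multiple of its initial $d_2$. No other coordinate depends on that initial value. If $u=0$ at this point, the output is zero in all later rounds. If $u\ne0$, then one round later $d_1=d_2=0$, and $y/u$ is a nonconstant affine function of the initial $d_2$.

By Fubini's theorem, for almost every $Q^{(0)}$, each sequence either has $u=0$ or eventually reaches $y/u=q$ with $d_1=d_2=0$. The sequence starting in layer $0$ has $u\ne0$ for almost every $Q^{(0)}$.

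If $p\in C$, all outputs are eventually zero, and Lemma 4 gives $\eta^{(t)}\to\eta^{\pi^*}$. If $p\notin C$, then by (4) the gap at $o$ at step $NL+1$ is infinitely often zero, and infinitely often at least a fixed positive multiple of $\Lambda^N$. Since $\lambda_{NL}\le\rho^{NL}$ for large $N$ and $\Lambda>\rho^L$, the sequence $\pi^{(t)}(1\mid o)$ accumulates at both $1/2$ and $1$. By Lemma 4, $\eta^{(t)}$ has no limit. ∎
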